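# A Krohn–Rhodes Dichotomy for Regret in Communicating Regular Decision Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online Reinforcement Learning (RL) in Regular Decision Processes (RDPs) whose automaton is the cascade of a known *prior* and an unknown *remainder*. The learner follows one trajectory without resets, and knows bounds on the size of the remainder and on the diameter. We prove that if every input permutes the states of the remainder, then regret $\sqrt T$ times a polynomial in the problem size and in $\log T$ is achievable. No assumption is made on distinguishability, on observability, or on the smallest nonzero probability. This yields a dichotomy. For any class of cascade components, polynomial regret is achievable for remainders built from the class if and only if no member contains a flip-flop. The result is statistical: the polynomial has high degree and the algorithm takes exponential time. If noisy parity is hard, no polynomial-time algorithm has such a guarantee.

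## 1 INTRODUCTION

In a Regular Decision Process (Brafman and De Giacomo, 2019), the law of the next observation depends on the history through the state of a hidden finite automaton. The known polynomial guarantees for learning RDPs assume that distinct states are *distinguishable*: under a fixed policy, they induce noticeably different distributions on future traces (Ronca and De Giacomo, 2021; Cipollone et al., 2023; Deb et al., 2025). This assumption concerns numerical probabilities that the learner does not know. Under natural behaviour policies it fails even on standard benchmarks (Murjani and Patel, 2026).

The paper *Learning Compact Regular Decision Processes using Priors and Cascades*, cited here as LCRDP, proposes a structural way to help the learner. It writes the automaton as a cascade $\mathbf A_{\mathsf p}\ltimes\mathbf A_{\mathsf r}$ of a given prior and a remainder to be learned, and it allows cycles. The learned automata become much smaller. However, the sample complexity still depends on distinguishability, and the online setting is left as future work.

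We ask what a prior must contain for the remainder to be learnable with no distinguishability assumption. The Krohn–Rhodes theorem, which motivates cascades in LCRDP, suggests the form of an answer. Every automaton is built from two kinds of primes: simple groups, which permute states, and flip-flops, which overwrite them. We show that for communicating RDPs only the flip-flops have to be known.

The first contribution is an algorithm for an arbitrary known prior and an unknown permutation remainder (Theorem 1). Its regret is $\widetilde{\mathcal O}(\mathrm{poly}(U,A,O,D)\sqrt T)$. Here $U$ bounds the number of states of the cascade, $A$ and $O$ count actions and observations, and $D$ bounds the diameter. The order $\sqrt T$ is optimal, since bandits are a special case. States may be arbitrarily hard to tell apart, and transitions may be arbitrarily rare. To our knowledge, no polynomial regret bound was previously known for this class, with any sublinear rate in $T$.

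The second contribution is that this is the exact boundary among classes of cascade components (Theorem 2). If no component contains a flip-flop, the bound above holds. Otherwise, one hidden bit on top of a cyclic timestep prior forces exponential regret.

### 1.1 RELATED WORK

**RL in RDPs.** The online PAC bound of Ronca and De Giacomo (2021) uses resets. It is polynomial in the inverses of three quantities: distinguishability, reachability under uniform play, and the smallest nonzero probability. Their algorithm runs in polynomial time and covers all automata. Ours restricts the automaton and gives up computational efficiency. In exchange, it needs no resets and replaces the three quantities by the diameter. The offline bounds of Cipollone et al. (2023), Deb et al. (2025) and LCRDP all depend on distinguishability. The regret bounds of Bourel et al. (2023) assume a known reward machine.

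**POMDPs and state representations.** Polynomial guarantees for POMDPs rely on conditions such as weak revealing (Liu et al., 2022) or decodability from a short window (Efroni et al., 2022). Permutation remainders need satisfy neither. Algorithms that select a state representation (Maillard et al., 2013; Ortner et al., 2019) do apply. Their regret grows as a power of the number of candidates, which here is exponential.

**Permutation automata.** The closest earlier result is due to Rivest and Schapire (1993; 1994). They learn permutation automata with deterministic outputs by random walks, with neither reset nor teacher. The idea that permutations cannot hide states from a random walk is the starting point of our proof. Dean et al. (1995) allow noisy outputs, given a distinguishing sequence and a margin on the noise. Zhang et al. (2026) study holonomy-cover decision processes, which have a hidden fibre over each observation. Their identification results assume resettable, calibrated diagnostics. Group structure is also a known source of *computational* hardness (Kearns et al., 1994; Giapitzakis et al., 2025), and of failures of deep RL in experiments (Allchin, 2026).

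**Borrowed techniques.** We use likelihood confidence sets as in Liu et al. (2022), and optimism as in Jaksch et al. (2010). We abandon a model when its rewards fall short, as do Maillard et al. (2013). Lemma 4 is a version of the return-time argument of Aleliunas et al. (1979).

## 2 PRELIMINARIES

**Notation.** Let $[\![n]\!]=\{1,\dots,n\}$. The symbol $\widetilde{\mathcal O}$ hides polylogarithmic factors in all parameters, including $T$ and $1/\delta$. For distributions $p,q$ on a finite set, let $\ell(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$. For every $o$,

$$q(o)\le 2p(o)+2\ell(p,q).\tag{1}$$

### 2.1 SEMIAUTOMATA AND CASCADES

A *semiautomaton* is a finite set of states on which the letters of an alphabet act. We write $qw$ for the state reached from $q$ by the word $w$. In a *cascade* $\mathbf B_1\ltimes\dots\ltimes\mathbf B_d$, each component reads the input letter together with the current states of the earlier components.

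A semiautomaton *contains a flip-flop* if it has distinct states $q_0,q_1$ and words $w_0,w_1$ with $q_iw_j=q_j$ for all $i,j\in\{0,1\}$.

Let $\mathfrak C$ be a class of semiautomata. Consider cascades in which each component has the states of some $\mathbf C\in\mathfrak C$, and each input of that component acts as a possibly empty word of $\mathbf C$. A semiautomaton is *built from* $\mathfrak C$ if it is a homomorphic image of a subautomaton of such a cascade. Krohn and Rhodes (1965) proved that every semiautomaton is built from simple groups and the two-state flip-flop.

### 2.2 CONTINUING RDPS WITH PRIORS

Let $\mathcal A$ and $\mathcal O$ be sets of $A$ actions and $O$ observations. Rewards are included in the observations, so there is a known function $\mathrm{rew}:\mathcal{AO}\to[0,1]$.

The *prior* is a known semiautomaton over $\mathcal{AO}$, with $U_{\mathsf p}$ states and a known initial state. An *RDP* $M$ over this prior consists of:

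- a *remainder*, which is a semiautomaton with states $[\![R]\!]$ that reads the prior state and a letter $ao$;
- an initial state of the remainder;
- distributions $\theta_M(\cdot\mid u,a)$ on $\mathcal O$, for each action $a$ and each state $u=(p,r)$ of the cascade.

When the agent takes $a$ in state $u$, it observes $o\sim\theta_M(\cdot\mid u,a)$ and earns $\mathrm{rew}(ao)$. The state becomes $uao$. Let $U=U_{\mathsf p}R$. By adding unreachable states we may treat $R$ as an upper bound, and we take $R\ge2$.

Let $\mathcal U_M$ be the set of states reachable with positive probability. The RDP has *diameter at most* $D$, an integer, if for all $u,u'\in\mathcal U_M$ some policy reaches $u'$ from $u$ in at most $D$ steps in expectation.

In that case the optimal average reward $g_M$ does not depend on the initial state. Moreover, there is a function $h_M$ on $\mathcal U_M$ with $\max h_M-\min h_M\le D$ and

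$$g_M+h_M(u)=\max_a\sum_o\theta_M(o\mid u,a)\big(\mathrm{rew}(ao)+h_M(uao)\big)\tag{2}$$

(Puterman, 1994; Bartlett and Tewari, 2009). Let $\pi_M(u)$ be a maximising action.

### 2.3 ONLINE RL IN RDPS

The learner knows the prior, $R$, $D$ and $T$. It interacts for $T$ consecutive steps with an unknown RDP $M^\star$. We write $\theta^\star$, $\mathcal U^\star$ and $g^\star$ for the quantities of $M^\star$. The *regret* is $Tg^\star-\sum_{t\le T}\mathrm{rew}(a_to_t)$.

## 3 NOVEL TECHNIQUES AND CONCEPTS

### 3.1 PERMUTATION REMAINDERS

**Definition 1.** An RDP has a *permutation remainder* if, for each prior state and each letter $ao$, the remainder's transition is a bijection of $[\![R]\!]$.

The prior and the output distributions are unrestricted. Parities, modular counters, and arrangements of objects under swaps are all permutation remainders.

**Example 1.** In the running example of Ronca and De Giacomo (2021), an agent repeatedly crosses a $2\times n$ grid. A hidden bit determines where enemies are likely to be, and it flips whenever the agent meets one. With the column counter as prior, this is a permutation remainder with $R=2$. At each step the agent can obtain either value of the bit with probability at least $1/2$, so $D\le2n$. Their bound diverges as the two enemy distributions approach each other. Ours is uniform over all distributions.

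**Example 2.** The absence of resets matters. Over a timestep prior, let a counter modulo $n+1$ advance whenever the action matches a secret word. Pay a reward after $n$ steps if the counter equals $n$. If the counter is reset after each attempt, the first reward takes exponentially long to find. That reset is the only transition that is not a permutation.

A random walk does not suffice to learn a permutation remainder. Observations drive the automaton, and their law depends on the hidden state. The walk can therefore drift and visit some states exponentially rarely. Instead we use the following fact. Track a *candidate* model alongside the true RDP, while behaving in a way that ignores the tracked state. Then the candidate's remainder is uniform in stationarity, whatever the true RDP does. This lets us extend the accuracy of a candidate from the observed trajectory to a nearly closed set of state pairs.

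### 3.2 ROUTINES

A *routine* is a randomised rule that chooses actions and stops after at most $T$ steps. It sees only the prior state at its start and the letters produced since then. One execution is a *run*. A run is *long* if it has $T$ steps.

A *one-step routine* takes a fixed action and stops. Our other routines come from a model $M$ and a guess $r\in[\![R]\!]$. They simulate $M$ from $(p,r)$, where $p$ is the current prior state. They use $\pi_M$ and a policy $\varpi_M$ that visits all states of $M$ often (Lemma 6). Both policies are extended arbitrarily outside $\mathcal U_M$. The constants $H$, $B$ and $I$ are given in Appendix A.

- **Tour.** Draw $j$ uniformly from $[\![H]\!]$, and follow $\varpi_M$ for $j$ steps.
- **Trial.** Follow $\pi_M$ for $T$ steps. Stop earlier if the *deficit* $\sum_s(g_M-\mathrm{rew}(a_so_s))$ of this run exceeds $B$.
- **Before$(y,i)$,** for a state $y$ and $0\le i\le I$. Draw $j$ uniformly from $[\![2^i]\!]$. Run the trial, but stop just before its $j$-th step from simulated state $y$.
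- **After$(y,o)$.** Run the trial, but stop just after the first step from simulated state $y$ that yields $o$.

The *routines of $M$* are all of these, for all guesses. If $g_M\ge g^\star$, a trial has regret $\mathcal O(D\sqrt T)$ however long it lasts and however wrong the guess is. The last two kinds of routine stop next to rare transitions, so that later runs test where those transitions lead.

## 4 ALGORITHM AND REGRET ANALYSIS

Let $\mathcal M$ be the finite class of RDPs over the given prior that have a permutation remainder on $[\![R]\!]$, diameter at most $D$, and output probabilities that are multiples of $1/m$. Let $\Lambda(M)$ be the likelihood under $M$ of all observations so far, given the actions.

---

**Function** PERM-RL$(R,D,T,m,\delta)$

1. $\mathcal L_0\leftarrow$ the $A$ one-step routines
2. **for** stage $k=1,\dots,K$ **do**
3. &emsp; $\mathcal C_k\leftarrow\{M\in\mathcal M:\Lambda(M)\ge e^{-2b}\max_{M'\in\mathcal M}\Lambda(M')\}$
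4. &emsp; $M_k\leftarrow\arg\max_{M\in\mathcal C_k}g_M$
5. &emsp; $\mathcal L_k\leftarrow\mathcal L_{k-1}\cup\{\text{routines of }M_k\}$
6. &emsp; run $N$ routines in succession, each drawn independently and uniformly from $\mathcal L_k$

The interaction is cut at step $T$. If all stages end earlier, act arbitrarily.

---

**Theorem 1.** *Let $M^\star$ be any RDP over the given prior, with a permutation remainder of at most $R$ states and diameter at most $D$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, the regret of* PERM-RL$(R,2D,T,\lceil6ODT/\delta\rceil,\delta/3)$ *is*

$$\widetilde{\mathcal O}\big(U^{37}A^7O^9D^7\sqrt T\big).$$

We have not tried to reduce the exponents. The proof is in Appendix B, and it bounds the number of runs. After a stage with no long run, each surviving model has a *certificate*: a nearly closed set of state pairs on which it agrees with $M^\star$. The certificate forces the routines of the next model to achieve something new. They reach a new true state, or test a true transition at a new scale, or include a trial that is likely to be long. Only polynomially many such achievements exist.

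## 5 THE DICHOTOMY

**Theorem 2.** *Let $\mathfrak C$ be a class of semiautomata. Consider RDPs with a known prior, diameter at most $D$, and a remainder of at most $R$ states built from $\mathfrak C$.*

1. *If no member of $\mathfrak C$ contains a flip-flop, the guarantee of Theorem 1 holds for all these RDPs.*
2. *Otherwise, for every $n\ge1$ and every learner, one of these RDPs with $A=O=R=2$, $U_{\mathsf p}=n+1$ and $D=2n$ forces expected regret at least $T/(2n+2)$ at $T=(n+1)2^{n-1}$. Hence no bound $\mathrm{poly}(U,A,O,D)\,T^{1-c}$ with $c>0$ is possible. Such a bound remains impossible if only the one-state prior is allowed.*

Groups remain an obstacle to computation. The next statement adapts the noisy-parity construction of Kearns et al. (1994) to a remainder that is never reset.

**Proposition 3.** *Consider samples $(v,\langle s,v\rangle\oplus e)$, where the secret $s$ and each $v$ are uniform in $\{0,1\}^n$ and $e$ is Bernoulli$(1/4)$. Assume that no polynomial-time algorithm distinguishes them from uniform samples with constant advantage. Then no learner running in time $\mathrm{poly}(U,A,O,D,T)$ has expected regret $\mathrm{poly}(U,A,O,D)\,T^{1-c}$, with $c>0$, for all permutation remainders. This holds even for $R=2$.*

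Both proofs are in Appendix C.

## 6 CONCLUSIONS

In communicating RDPs, a prior that accounts for all overwriting of memory makes distinguishability statistically unnecessary. Any group structure can be left to the learner, whereas a single hidden flip-flop can make learning exponentially slow. The main open problem is to find the true polynomial dependence on $U$ and $D$. It is also open whether the bounds $R$ and $D$ need to be known.

## A NOTATION

In Appendices A and B, $D$ and $\delta$ denote the arguments of PERM-RL, until the final rounding step.

| Constant | Role |
|---|---|
| $I=\lceil\log_2T\rceil$ | largest scale |
| $B=D+2(D+1)\sqrt T$ | deficit allowed in a trial |
| $H=16RU^2AOD(D+1)$ | maximum length of a tour |
| $\gamma=1/(DO)$, $\ \alpha=1/(2UH)$, $\ \rho=1/(4UR)$ | probability thresholds |
| $\epsilon=1/(64OR^2U^3)$, $\ \eta=1/(64H+16UR^2/\epsilon)$ | accuracies |
| $K=U^2+UA(O+1)(I+1)+2$ | number of stages |
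| $L=A+KR(2+U(I+1)+UO)$ | bound on the size of $\mathcal L_k$ for $k\le K$ |
| $b=\log(KU\lvert\mathcal M\rvert/\delta)$ | confidence radius |
| $\kappa=U^2R^3L^2/(\alpha\eta)$, $\ J=\lceil33b/\eta\rceil$ | block parameters |
| $N=2\kappa U(J+1)$ | runs per stage |

These constants satisfy

$$H\eta\le\tfrac1{64},\quad4\eta<\gamma,\quad\eta\le\epsilon,\quad\frac{2R\eta}{\rho}\le\frac\epsilon2,\quad4OU\epsilon\le\tfrac1{16},\quad R\sqrt{U\epsilon}\le\frac1{8U}.\tag{3}$$

Fix a candidate $M$. A *pair* $z=(x,y)$ consists of a true state $x\in\mathcal U^\star$ and a state $y$ of $M$ with the same prior coordinate. There are at most $UR$ pairs. Words act on both entries. The *error* of a step from $z$ with action $a$ is

$$\ell(z,a)=\ell\big(\theta^\star(\cdot\mid x,a),\,\theta_M(\cdot\mid y,a)\big).$$

The *cost* of a run is $1$ if the run is long. Otherwise it is the minimum of $1$ and the sum of the errors of its steps.

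Observations are drawn from $\theta^\star$ unless we say *under $M$*, in which case they are drawn from $\theta_M$.

## B TECHNICAL LEMMAS

Until the rounding step we assume $M^\star\in\mathcal M$. We also assume $H\le\sqrt T$, since otherwise the trivial bound $T\le H\sqrt T$ suffices.

For the analysis, we let all $K$ stages finish, ignoring the cut at step $T$. We define $\mathcal C_{K+1}$, $M_{K+1}$ and $\mathcal L_{K+1}$ by the same rules as before.

**Lemma 4.** *Consider a finite irreducible Markov chain with stationary law $\nu$. Each step draws a label whose law depends only on the current state. The state and the label determine the next state and a permutation of $[\![R]\!]$. Lift the chain to states $(x,r)$ by applying these permutations.*

*Let $F$ be a set of states, and let $E$ be a set of labels with probability $f>0$ at $x$. Start at $(x,r)$, and continue up to and including the first step from $(x,r)$ with a label in $E$. The expected number of steps taken from $F\times[\![R]\!]$ is at most $R\nu(F)/(\nu(x)f)$.*

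*Proof.* Since labels act by permutations, the measure $(x',r')\mapsto\nu(x')$ is invariant for the lifted chain. It is positive, so every lifted state is recurrent. An excursion from $(x,r)$ therefore visits $(x',r')$ in expectation either $\nu(x')/\nu(x)$ times or never. So it takes at most $R\nu(F)/\nu(x)$ steps from $F\times[\![R]\!]$ in expectation. Excursions are independent and identically distributed, and each begins with a label in $E$ with probability $f$. Wald's identity gives the bound. $\square$

**Lemma 5.** *Start from a pair and follow a rule that chooses actions and stops within a bounded number of steps. Suppose the errors of its steps always sum to at most $e<1$. Then the law of the resulting word and its law under $M$ are within total variation distance $\sqrt e$.*

*Proof.* Let $P,P'$ be the two laws. Let $Q$ be the law obtained by drawing each observation with probability $\sqrt{\theta^\star\theta_M}/(1-\ell_t/2)$, where $\ell_t$ is the error of that step. Then

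$$\beta:=\sum_w\sqrt{P(w)P'(w)}=\mathbb E_Q\prod_t(1-\ell_t/2)\ge1-e/2.$$

The total variation distance is at most $\sqrt{1-\beta^2}\le\sqrt e$. $\square$

Call a letter $ao$ *likely* for $M$ at $y$ if $\theta_M(o\mid y,a)\ge\gamma$.

**Lemma 6.** *Every $M\in\mathcal M$ has the following properties.*

1. *The likely letters make $\mathcal U_M$ strongly connected.*
2. *Some stationary policy $\varpi_M$ induces an irreducible chain on $\mathcal U_M$ whose stationary law satisfies $\nu(y,a)\ge1/(UA(D+1))$ for all $y$ and $a$.*
3. *Under $M$, a trial of $M$ whose simulated state starts in $\mathcal U_M$ exceeds deficit $B$ with probability at most $1/16$.*

*Proof.* (1) Let $X$ be a nonempty proper subset of $\mathcal U_M$. Some state and action leave $X$ with probability at least $1/D$, since otherwise every policy needs more than $D$ steps in expectation to leave. One observation then leaves $X$ with probability at least $\gamma$.

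(2) Fix $(y,a)$. Take $a$ at $y$, and elsewhere follow a stationary policy that minimises the time to reach $y$. The mean return time to $y$ is at most $D+1$. This gives a stationary state-action law with mass at least $1/(D+1)$ at $(y,a)$. Let $\nu$ be the average of these laws over $(y,a)$. The balance equations are linear, so $\nu$ is stationary for $\varpi_M(a\mid y)=\nu(y,a)/\nu(y)$. This policy gives every action positive probability, so its chain is irreducible.

(3) By (2), the terms $g_M+h_M(y_s)-\mathrm{rew}(a_so_s)-h_M(y_{s+1})$ are martingale differences with conditional variance at most $(D+1)^2/4$. The deficit exceeds their sum by at most $D$. Apply Kolmogorov's maximal inequality at level $2(D+1)\sqrt T$. $\square$

**Lemma 7.** *With probability at least $1-\delta$, the following holds for every $k\le K+1$. The set $\mathcal C_k$ contains $M^\star$. For each $M\in\mathcal C_k$, the errors of $M$ before stage $k$ sum to at most $4b$, and the state of $M$ has never left $\mathcal U_M$.*

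*Proof.* Given the past, $\sqrt{\theta_M/\theta^\star}$ at the next observation has mean $1-\ell_t/2\le e^{-\ell_t/2}$. Hence

$$\sqrt{\Lambda(M)/\Lambda(M^\star)}\;\exp\Big(\tfrac12\sum_t\ell_t\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays at most $e^b$ for all $M$ and all times.

Then $\Lambda(M)\le e^{2b}\Lambda(M^\star)$ for all $M$, so $M^\star\in\mathcal C_k$. If $M\in\mathcal C_k$, the square root is at least $e^{-b}$, so $\sum_t\ell_t\le4b$. Finally $\Lambda(M)>0$, so $M$ has taken only transitions of positive probability. $\square$

For a true state $x$, let $\mathcal S_k(x)$ contain $x$ and every true state at which some routine of $\mathcal L_k$, started at $x$, stops with probability at least $\alpha$. Let $x_k$ be a true state at which the largest number of runs of stage $k$ start.

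**Definition 2.** A *certificate* for $M$ at stage $k$ is a set $G$ of pairs that contains some $(x_k,y_0)$ with $y_0\in\mathcal U_M$ and has the following property. From every pair of $G$ whose true state lies in $\mathcal S_k(x_k)$, every routine of $\mathcal L_k$

- (C1) ends outside $G$ with probability at most $\eta$, and
- (C2) has expected cost at most $\eta$.

**Lemma 8.** *With probability at least $1-2\delta$, the conclusion of Lemma 7 holds and, for every stage $k\le K$ with no long run, every $M\in\mathcal C_{k+1}$ has a certificate at stage $k$.*

*Proof.* Condition on the history before stage $k$. Fix $M\in\mathcal M$ and a true state $x$, and imagine that the stage continues forever.

The true states at the starts of runs form a Markov chain. It is irreducible because $\mathcal L_k$ contains the one-step routines. Label each step by the chosen routine and its word. Each label permutes the remainder of $M$, so the pairs form a lifted chain as in Lemma 4. By stationarity,

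$$\nu(x')\ge\nu(x)\,\alpha/L\qquad\text{for all }x'\in\mathcal S_k(x).$$

Draw an arrow $z'\to z''$ if the true state of $z'$ lies in $\mathcal S_k(x)$ and some routine moves $z'$ to $z''$ with probability at least $\eta/(UR)$. For a pair $z$ with true state $x$, let $G(z)$ be the set of pairs reachable from $z$ along arrows, including $z$. There are at most $UR$ pairs, so $G(z)$ satisfies (C1) with $x$ in place of $x_k$. Call $z$ *dirty* if $G(z)$ violates (C2), again with $x$ in place of $x_k$.

Suppose $z$ is dirty. Then a path of fewer than $UR$ arrows leads to a pair, with true state in $\mathcal S_k(x)$, where some routine has expected cost above $\eta$. That routine has cost at least $\eta/2$ with probability at least $\eta/2$. Thus each arrow, and also this final event, corresponds to a set of labels of probability at least $\eta/(URL)$.

Apply Lemma 4 with $F=\{x\}$ to each of them in turn. Starting from $z$, the expected number of runs started at $x$, up to and including the first run of cost at least $\eta/2$, is at most

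$$UR\cdot R\cdot\frac L\alpha\cdot\frac{URL}\eta=\kappa.$$

Split the runs into consecutive blocks, each beginning at $x$ and containing exactly $2\kappa$ starts at $x$. Call a block *good* if it begins at a pair that is not dirty, or contains a run of cost at least $\eta/2$. By Markov's inequality, each block is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $J/4$ of the first $J$ blocks are good, except with probability $e^{-J/8}\le e^{-b}$. A union bound over $k$, $x$ and $M$ makes the total failure probability at most $\delta$.

Now assume that neither this event nor Lemma 7 fails. Let stage $k$ have no long run, let $M\in\mathcal C_{k+1}$, and take $x=x_k$. At least $N/U=2\kappa(J+1)$ runs start at $x$, so the first $J$ blocks lie within the stage.

If all of them began at dirty pairs, the total cost would be at least $J\eta/8>4b$. Since no run is long, this contradicts Lemma 7. So some block begins at a pair $z$ that is not dirty. Its second entry lies in $\mathcal U_M$ by Lemma 7, and $G(z)$ is a certificate. $\square$

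### B.1 PROOF OF THEOREM 1

We first define what the routines can achieve.

A *feature* is a tuple $(x,a,o,i)$ with $x\in\mathcal U^\star$, $a\in\mathcal A$, $o\in\mathcal O\cup\{\bot\}$ and $0\le i\le I$. Here $\bot$ is a symbol that is never observed.

Fix a model $M'$, a guess, a true starting state $x'$, and a state $y'$ with $\pi_{M'}(y')=a$. Let $\mathcal W$ be the set of words $w$ such that:

- after $w$, the trial takes a step from simulated state $y'$, and this is one of its first $2^i$ such steps;
- $x'w=x$;
- no earlier step from $y'$ yielded $o$.

Let $P(w)$ be the probability that the trial, started at $x'$, begins with $w$. We say that $M'$ *witnesses* the feature if, for some such choices, $\sum_{w\in\mathcal W}P(w)\ge\rho2^i$.

The *achievements* of $\mathcal L_k$ are:

- each $(x,x')$ with $x'\in\mathcal S_k(x)$;
- each feature witnessed by one of $M_1,\dots,M_k$;
- a *flag*, present if some routine of $\mathcal L_k$ is long with probability at least $1/8$ from some true state.

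Achievements are never lost, and at most $K-1$ are possible.

Work on the event of Lemma 8. Fix a stage $k\le K$ with no long run. Let $M=M_{k+1}$ and $\mathcal S=\mathcal S_k(x_k)$. Let $G\ni(x_k,y_0)$ be a certificate for $M$. We show that $\mathcal L_{k+1}$ has a new achievement.

Call $ao$ an *exit* at $z\in G$ if $zao\notin G$. Let $z=(x,y)\in G$ with $x\in\mathcal S$. Applying (C1) and (C2) to the one-step routines gives, for every $a$,

$$\ell(z,a)\le\eta,\qquad\sum_{o:\ ao\text{ is an exit at }z}\theta^\star(o\mid x,a)\le\eta.\tag{4}$$

By (1) and (3), two consequences follow:

- **(E1)** An exit at $z$ has probability at most $4\eta<\gamma$ in both models. So a letter that is likely for $M^\star$ at $x$, or for $M$ at $y$, is not an exit.
- **(E2)** A letter that is likely for $M^\star$ at $x$ has $\theta_M(o\mid y,a)\ge\gamma/2-\eta\ge\gamma/4$.

**Lemma 9.** *If $\mathcal S\ne\mathcal U^\star$, then $\mathcal S_{k+1}(x_k)$ is strictly larger than $\mathcal S$.*

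*Proof.* By Lemma 6, there is a path of at most $U$ letters, likely for $M^\star$, from $x_k$ to a state outside $\mathcal S$, with all earlier states in $\mathcal S$. Follow it from $(x_k,y_0)$. By (E1) it stays in $G$. By (E2) each letter has probability at least $\gamma/4$ under $M$, so the second entry stays in $\mathcal U_M$.

Run $\varpi_M$ from this pair under $M$. The true remainder is now the coordinate being permuted, and Lemma 4 applies with $F=\mathcal U_M$. Each transition of the path is made within $4RUA(D+1)/\gamma$ steps in expectation. So the end of the path is reached within $H/4$ steps in expectation.

Let $\sigma$ be the first time at which the pair is outside $G$ or its true state is outside $\mathcal S$. Under $M$, we have $\sigma\le H$ with probability at least $3/4$.

By (4), the errors up to time $\min(\sigma,H)$ sum to at most $H\eta\le1/64$. By Lemma 5, in the true RDP we have $\sigma\le H$ with probability at least $5/8$. Also by (4), an exit occurs during these steps with probability at most $1/64$. Hence, with probability at least $1/2$, the true state is outside $\mathcal S$ at some time in $[\![H]\!]$.

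The tour that guesses $y_0$ therefore stops outside $\mathcal S$ with probability at least $1/(2H)$. It stops at one particular such state with probability at least $\alpha$. $\square$

From now on suppose $\mathcal S=\mathcal U^\star$. Then (C1), (C2), (4) and (E1) hold throughout $G$. Let $G_x$ be the set of pairs of $G$ with first entry $x$, and $G^y$ the set with second entry $y$.

By (E1), a letter likely for $M^\star$ at $x$ maps $G_x$ into $G_{xao}$. This map is injective because the remainder of $M$ is a permutation. Likewise, a letter likely for $M$ at $y$ maps $G^y$ injectively into $G^{yao}$. Strong connectivity (Lemma 6) gives:

- **(F)** The sets $G_x$, for $x\in\mathcal U^\star$, all have the same size. So do the sets $G^y$, for $y\in\mathcal U_M$. Both sizes lie between $1$ and $R$.

In particular, every true state occurs in $G$. Since long runs have cost $1$ and $\eta<1/8$, (C2) shows that $\mathcal L_k$ does not have the flag.

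**Lemma 10.** *Suppose $(x,a,o,i)$ is witnessed by one of $M_1,\dots,M_k$, and let $z\in G_x$. Then $2^i\ell(z,a)\le\epsilon/2$. If moreover $o\ne\bot$ and $ao$ is an exit at $z$, then $2^i\theta^\star(o\mid x,a)\le\epsilon/2$.*

*Proof.* Take $x'$, $y'$, $\mathcal W$ and $P$ from the witness. All routines in this proof use the witnessing model and guess, so they belong to $\mathcal L_k$.

Call a word *faithful* if it maps $G_{x'}$ into $G$. By (F), a faithful word of positive probability maps $G_{x'}$ bijectively onto $G_{x'w}$. The law of a run depends on the starting pair only through its true state. So by (C1) and a union bound over $G_{x'}$, any routine of $\mathcal L_k$ started at $x'$ produces an unfaithful word with probability at most $R\eta$.

The routine Before$(y',i)$ produces each $w\in\mathcal W$ with probability at least $2^{-i}P(w)$. Hence the set $\mathcal W'$ of faithful words in $\mathcal W$ satisfies

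$$\sum_{w\in\mathcal W'}P(w)\ge2^i(\rho-R\eta)\ge2^i\rho/2.\tag{5}$$

For $z'\in G_{x'}$, let $n(z')\le2^i$ count the prefixes of the trial that lie in $\mathcal W'$ and map $z'$ to $z$. Each word of $\mathcal W'$ with $P(w)>0$ does this for exactly one $z'$. So $\sum_{z'}\mathbb E\,n(z')\ge2^i\rho/2$.

Each such prefix is followed by action $a$. The cost of the trial from $z'$ is therefore at least

$$\min\{1,\ n(z')\ell(z,a)\}\ \ge\ 2^{-i}n(z')\min\{1,\ 2^i\ell(z,a)\}.$$

Summing (C2) over $z'$ gives $\min\{1,2^i\ell(z,a)\}\le2R\eta/\rho\le\epsilon/2$. This proves the first claim.

Now let $ao$ be an exit at $z$. For $w\in\mathcal W'$ with $P(w)>0$, the word $wao$ is unfaithful, because $w$ maps some pair of $G_{x'}$ to $z$. The routine After$(y',o)$ produces $wao$ with probability $P(w)\theta^\star(o\mid x,a)$. By (5), $2^i\theta^\star(o\mid x,a)\,\rho/2\le R\eta$. This proves the second claim. $\square$

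**Lemma 11.** *Either $\mathcal L_{k+1}$ has the flag, or $M$ witnesses a feature that none of $M_1,\dots,M_k$ witnesses.*

*Proof.* For a state $y$ of $M$, write $a=\pi_M(y)$. Let $d(y)$ be the largest of the following numbers, or $0$ if there are none:

- the errors $\ell(z,a)$, for $z\in G^y$;
- the probabilities $\theta^\star(o\mid x,a)$, for $(x,y)\in G$ and $ao$ an exit at $(x,y)$.

By (4), $d(y)\le\eta\le\epsilon$. Let $i(y)$ be the largest $i\in\{0,\dots,I\}$ with $2^id(y)\le\epsilon$.

Consider the trial of $M$ that starts in simulated state $y_0$. Truncate it in two further situations:

- *Leak:* just after a step from some $y$ whose letter is an exit at some pair of $G^y$.
- *Overflow at $y$:* just before it would take its $(2^{i(y)}+1)$-th step from $y$.

The truncation depends only on the word. From any starting pair in $G^{y_0}$, every step of the truncated trial is taken from a pair in $G$. Its errors thus sum to at most $\sum_y2^{i(y)}d(y)\le U\epsilon$.

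The law of the truncated trial under $M$ is the same for all starting pairs in $G^{y_0}$. By Lemma 5, it is within $\sqrt{U\epsilon}\le1/8$ of the true law from each of them.

We now work under $M$. By (1), a step from $y$ leaks with probability at most $4Od(y)$. So a leak occurs with probability at most $4OU\epsilon\le1/16$. By Lemma 6, the deficit exceeds $B$ with probability at most $1/16$. Hence the truncated trial either lasts $T$ steps with probability at least $1/4$, or overflows with probability at least $1/2$.

In the first case, the trial is long with probability at least $1/8$ in the true RDP started at $x_k$. This gives the flag.

In the second case, some $y\in\mathcal U_M$ overflows with probability at least $1/(2U)$. Put $i=i(y)$ and $a=\pi_M(y)$. Overflow implies $2^i<T$, so $i<I$, and therefore

$$2^id(y)>\epsilon/2.\tag{6}$$

Choose a pair $(x,y)\in G$ at which $d(y)$ is attained. If $d(y)$ is the probability of an exit, let $o$ be its observation. Otherwise let $o=\bot$. By (6) and Lemma 10, none of $M_1,\dots,M_k$ witnesses $(x,a,o,i)$. We show that $M$ does.

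For $j\le2^i$ and $z'\in G^{y_0}$, let $E_{j,z'}$ be the event that the truncated trial takes a $j$-th step from $y$, and that the word before this step maps $z'$ to $(x,y)$.

A word with no leak that leads from $y_0$ to $y$ maps $G^{y_0}$ into $G^y$. This map is injective because the true remainder is a permutation, and it is onto by (F). So whenever the $j$-th step from $y$ is taken, exactly one event $E_{j,z'}$ occurs. Under $M$, their probabilities therefore sum over $z'$ to at least $1/(2U)$.

Passing to the true RDP, started at $z'$ in each term, gives

$$\sum_{z'\in G^{y_0}}\mathbb P_{z'}(E_{j,z'})\ \ge\ \frac1{2U}-R\sqrt{U\epsilon}\ \ge\ \frac1{4U}.$$

Sum over $j\le2^i$. Some $z'=(x',y_0)$ then satisfies $\sum_j\mathbb P_{z'}(E_{j,z'})\ge2^i/(4UR)=\rho2^i$.

On $E_{j,z'}$, no earlier step from $y$ yielded $o$, since that step would have been a leak. So $M$ witnesses $(x,a,o,i)$ with starting state $x'$ and simulated state $y'=y$. $\square$

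**Counting the runs.** By Lemmas 9 and 11, every stage with no long run yields a new achievement. At most $K-1$ are possible. Hence, with probability at least $1-2\delta$, one of the $K$ stages contains a long run. The first $T$ steps are then covered by at most $KN$ runs.

On the same event $M^\star\in\mathcal C_k$, so $g_{M_k}\ge g^\star$ for all $k$. Any initial segment of a trial therefore has regret at most $B+1$. The same holds for tours and one-step routines, since $H\le\sqrt T\le B$. The total regret is at most $KN(B+1)$.

We have $\log|\mathcal M|\le\log R+UAO\log(R(m+1))$. Up to constants and logarithms, the constants of Appendix A are bounded as follows:

| $K$ | $L$ | $1/\alpha$ | $1/\eta$ | $\kappa$ | $J$ |
|---|---|---|---|---|---|
| $U^2AO$ | $U^4AO^2$ | $U^4AOD^2$ | $U^8AOD^2$ | $U^{25}A^4O^6D^4$ | $U^9A^2O^2D^2$ |

This gives $KN(B+1)=\widetilde{\mathcal O}(U^{37}A^7O^9D^7\sqrt T)$.

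**Rounding.** Finally, let $M^\star$ have arbitrary real probabilities, and let $D$, $\delta$ and $m$ be as in Theorem 1. Round each probability down to a multiple of $1/m$, and give the missing mass to the most likely observation. No support grows. Each distribution moves by at most $\xi=O/m\le\delta/(6DT)$ in total variation.

Fix a target state, and let $V\in[0,D]$ be the optimal expected time to reach it in $M^\star$. Use the corresponding policy in the rounded RDP. Away from the target, $V$ decreases in expectation by at least $1-D\xi\ge1/2$ per step. So the rounded RDP has the same reachable states and diameter at most $2D$. It therefore belongs to the class used by the algorithm.

By (2), its optimal average reward is at least $g^\star-(D+1)\xi$. This changes the regret by at most $1$. The laws of the first $T$ steps in the two RDPs differ by at most $T\xi\le\delta/6$. The total failure probability is at most $2\delta/3+\delta/6\le\delta$. $\square$

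## C PROOFS FOR SECTION 5

The first lemma is the classical primality of the flip-flop (Krohn and Rhodes, 1965). We include a short proof.

**Lemma 12.** *If no member of $\mathfrak C$ contains a flip-flop, then no semiautomaton built from $\mathfrak C$ contains one.*

*Proof.* Suppose a cascade contains a flip-flop on states $q_0,q_1$. Take the first component in which these states differ. The earlier components agree, so on reading $w_j$ this component receives the same inputs from both states. It thus contains a flip-flop, and so does the corresponding member of $\mathfrak C$.

A flip-flop in a subautomaton is a flip-flop in the whole semiautomaton.

Finally, let $\phi$ be a surjective homomorphism whose image contains a flip-flop $(q_0,q_1,w_0,w_1)$. The set $X=\phi^{-1}(\{q_0,q_1\})$ is closed under $w_0$ and $w_1$. Choose $v\in\{w_0,w_1\}^*$ with $|Xv|$ minimal. Let $e_j$ be a positive power of $vw_j$ that is idempotent on $X$. By minimality, $e_0$ and $e_1$ identify the same points of $X$ as $v$ does.

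Fix $x\in X$. Since $e_i$ identifies $x$ with $xe_i$, so does $e_j$. That is, $xe_ie_j=xe_j$. The states $xe_0$ and $xe_1$ are distinct because $\phi(xe_j)=q_j$. Together with $e_0,e_1$, they form a flip-flop. $\square$

**Lemma 13.** *Suppose an RDP has finite diameter and its remainder contains no flip-flop. Then it can be given a permutation remainder on the same states by changing only transitions that are never taken.*

*Proof.* Fix a prior state $p$ and a letter $ao$. Let $X$ be the set of $r$ such that $(p,r)$ is reachable and emits $o$ with positive probability under $a$.

Suppose distinct $r_0,r_1\in X$ had the same successor $u'$. Since the diameter is finite, there are words $v_j$ with $u'v_j=(p,r_j)$. Then $aov_j$ maps both states to $(p,r_j)$. The remainder reads the same inputs from both, so it contains a flip-flop, a contradiction.

The transition is thus injective on $X$, and it extends to a permutation of $[\![R]\!]$. $\square$

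*Proof of Theorem 2.* Part 1 follows from Lemmas 12 and 13 and Theorem 1.

For part 2, note that any two-state semiautomaton whose inputs act as the identity or as constants is built from $\mathfrak C$. We use one to make a combination lock (Moore, 1956).

Let $\mathcal A=\mathcal O=\{0,1\}$ and $\mathrm{rew}(ao)=o$. Fix a secret $w\in\{0,1\}^n$. The prior counts steps modulo $n+1$, and the initial state is $(0,1)$.

- At prior state $p<n$, the observation is $0$. The hidden bit is set to $0$ if $a\ne w_{p+1}$, and is otherwise unchanged.
- At prior state $p=n$, the observation is the hidden bit, which is then set to $1$.

The diameter is at most $2n$, and $g^\star=1/(n+1)$.

Fix the learner's randomness and draw $w$ uniformly. While it sees only zeros, the learner tries at most $2^{n-1}$ words in $2^{n-1}$ cycles. With probability at least $1/2$ it earns nothing, and its regret is $2^{n-1}$. Its regret is never negative. The expected regret is thus at least $2^{n-2}=T/(2n+2)$, on average over $w$ and hence for some $w$. For large $n$ this exceeds $\mathrm{poly}(n)\,T^{1-c}$.

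For the one-state prior, use the actions $\{0,1,\#\}$. A cascade of $2n$ flip-flops stores the last $n$ actions, initially all $\#$. Map the stored string to the length of its longest suffix that is a prefix of $w$. This is a homomorphism onto the string-matching automaton of $w$, which has $n+1$ states.

Emit $1$ exactly in state $n$. The diameter is at most $n+1$, and repeating $w$ shows that $g^\star\ge1/n$. Let $T=\lfloor2^n/(4n)\rfloor$. For uniform $w$, the probability of ever being rewarded is at most $T2^{-n}\le1/(4n)$. The expected regret is therefore at least $3T/(4n)$, which again exceeds $\mathrm{poly}(n)\,T^{1-c}$. $\square$

*Proof of Proposition 3.* The prior counts steps modulo $n+1$, and the hidden bit $r$ starts at $0$. At step $i\le n$ of each cycle, the RDP emits a uniform data bit $d_i$ and updates $r\leftarrow r\oplus s_id_i$. At the last step it emits the label $r\oplus e$, with fresh noise $e$. The reward is $1$ if the action at that step equals the label. Data bits and labels use different observation symbols.

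This is a permutation remainder with $R=2$, diameter $\mathcal O(n)$ and $g^\star=3/(4(n+1))$.

Given samples $(v_j,\lambda_j)$, let $v_0=0$. In cycle $j$, feed the learner the data $v_j\oplus v_{j-1}$ and the label $\lambda_j$. For noisy parity samples, this simulates the RDP exactly.

Suppose the stated regret bound holds. Then, over a sufficiently large polynomial number of cycles, the learner predicts at least $11/16$ of the labels in expectation. For uniform samples it predicts half of them. Checking its prediction in a uniformly random cycle distinguishes the two cases with advantage at least $3/16$, contradicting the assumption. $\square$
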